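# The price of acceptability in the three-valued induction of general logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the three-valued framework of Martin and Vrain, a program is learned clause by clause, and each partial program must pass a test with an acceptability rate $\epsilon$. We show that this test can force a learner to write almost as much as the list of its $n$ positive examples, even though a small program passes the final check. The cost measured is the total size of the clauses accepted, including any deleted later. Our lower bounds allow arbitrary function-free clauses and unlimited computation.

For a unary target, if a program $\mathcal P$ with $k$ clauses passes the final check, then cost $(1-1/k)n+|\mathcal P|$ suffices when ground facts are allowed. With a partial knowledge base, cost $(1-1/k)n-k$ can be necessary for a program of size $5k$, at every rate, including $\epsilon=0$. With a total knowledge base, a program of size $O(\log n)$ can require cost $n^{1-\gamma}$, for any fixed $\gamma>0$. Finally, we study the three-clause program that motivated the rate. For fixed $\epsilon>0$, its worst-case cost lies between $\Omega(\sqrt n)$ and $O(n^{2/3})$ under Fitting semantics, and is almost linear when the test uses the well-founded semantics.

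## 1 Introduction

Many systems of Inductive Logic Programming, such as FOIL [9], build the definition of a concept one clause at a time. Without recursion, each clause can be judged on its own, and the clauses of a correct program may be found in any order. With recursion, a clause can cover examples extensionally and still prove none of them. Two kinds of remedies have been studied:

- controlling the recursive clauses as they are added, by an ordering of literals [2], by evaluating the current theory [5], or by an analysis of dependencies [7];
- searching among whole programs, as in the system Popper [4].

This paper concerns the method of Martin and Vrain [7], implemented in their system ICN. They extract from a program its *recursive dependencies*, which form a ground program over the examples. Their theorem 2 shows that if these dependencies give every example its intended value, then so does the program. We call such a program *certified*.

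They also use the dependencies to accept or refuse each new clause. The positive examples that are not yet covered are assumed true. All the negative examples must then be proved false, and a fraction $\epsilon$ of the covered positive examples must be proved true. The rate $\epsilon$ is motivated by the following example (example 7 of [7], with one predicate renamed).

**Example 1.** Let $\mathcal R$ be the program

$$C_0:\ p(X)\leftarrow r(X)\qquad C_1:\ p(X)\leftarrow s(X,Y),p(Y)\qquad C_2:\ p(X)\leftarrow t(X,Y),p(Y).$$

The true basic atoms are $r(a)$, $s(c,a)$, $s(d,d)$, $t(d,a)$ and $t(c,c)$. The examples $p(a),p(c),p(d)$ are positive and $p(b)$ is negative. The program $\mathcal R$ is certified. However, the first recursive clause to be added covers an example that it cannot prove, so no order of the clauses is accepted at rate 1.

The obstacle in this example is easy to avoid: one may lower the rate, or add $X\ne Y$ to both recursive clauses. One could therefore hope to strengthen the results of [7] by a completeness theorem. It would say that whenever a small certified program exists, some small program, possibly a different one, can be built from acceptable clauses at a suitable rate.

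We prove that no such theorem holds, and we measure the loss. The *price* of a problem is the least total size of the clauses that a learner must accept in order to reach a certified program. With a unary target and $n$ positive examples, listing the examples costs $n$. Figure 1 gives our bounds.

| Certified program | Knowledge base in the lower bound | Semantics | Lower bound | Upper bound |
|---|---|---|---|---|
| $k$ clauses, size $5k$ | partial | Fitting | $(1-1/k)n-k$ | $(1-1/k)n+5k$ |
| size $O(\log n)$ | total | Fitting | $n^{1-\gamma}$, for fixed $\gamma>0$ | $n$ |
| $\mathcal R$ | total | Fitting | $\epsilon(\sqrt n-1)$ | $O(n^{2/3})$ |
| $\mathcal R$ | total | well-founded | $\epsilon n/(2^{\log^* n}+1)$ | $\lceil\epsilon n\rceil+10$ |

Figure 1: The worst-case price at rate $\epsilon\in[0,1]$. The lower bounds hold for infinitely many $n$. The upper bounds use ground facts.

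It is well known that covering algorithms have difficulty with recursion [4, 5]. For the test of [7], the only earlier obstruction we know is example 1, which concerns the orderings of one given program. Cohen [3] proves that several classes of recursive programs are cryptographically hard to learn. His results limit the running time of every learner, under a complexity assumption. Ours are unconditional, and limit the size of what can be built under a particular test. They hold however the learner specializes, unfolds or replaces the clauses of the intended program.

## 2 Semantics

### 2.1 Semantics of ground programs

We write $-l$ for the complement of a literal $l$. The clauses of a ground program $Q$ are called *rules*, and a set of atoms is identified with the corresponding set of facts.

Fitting semantics [6], written $Fit(Q)$, is the union of the increasing sets of literals $M_0=\emptyset,M_1,\dots$ defined by:

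- $e\in M_{i+1}$ if some rule with head $e$ has its whole body in $M_i$;
- $\neg e\in M_{i+1}$ if every rule with head $e$ has a body literal $l$ with $-l\in M_i$.

The well-founded semantics [10] is used only in section 5.2. It is also computed in stages, and an atom becomes true by the first of the two rules above. For a definite program, it makes the atoms of the least model true and all other atoms false.

### 2.2 Recursive dependencies

**Definition 1.** *A* problem *consists of a finite set of constants, a three-valued interpretation $B$ of the basic predicates, and an intended interpretation $E=E^+\cup\neg E^-$ of a unary target predicate $p$. We put $n=|E^+|$. A ground literal $l$ is* true *if $l\in B\cup E$,* false *if $-l\in B\cup E$, and* undefined *otherwise. The knowledge base is* total *if no basic atom is undefined. The specification is* total *if no atom of $p$ is undefined.*

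Equality, with its usual meaning, is always a basic predicate. A *clause* has a head built with $p$. Its body may contain positive and negative literals built with $p$ or with basic predicates. Terms are variables or constants.

The *size* $|C|$ of a clause is its number of occurrences of terms, and the size of a program is the sum of the sizes of its clauses. Thus a fact has size 1, and $|\mathcal R|=10$.

A ground instance of a clause *covers* $e\in E^+$ if its head is $e$ and its body literals are true. A clause is *consistent* if each of its instances with head in $E^-$ has a false body literal. In the words of [7], it extensionally rejects all the negative examples.

**Definition 2** ([7], section 4.1). *Let $\mathcal P$ be a set of consistent clauses. Its set $\mathcal P_{rec}$ of recursive dependencies contains:*

- *for each instance that covers some $e\in E^+$, the rule with head $e$ whose body consists of the $p$-literals in the body of that instance;*
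- *for each instance with head $e\in E^-$ and no false basic literal, the rule with head $e$ whose body consists of the false $p$-literals in the body of that instance.*

*We call $\mathcal P$* certified *if $E\subseteq Fit(\mathcal P_{rec})$.*

## 3 Acceptable constructions

### 3.1 Definitions

**Definition 3** ([7], definition 6). *Let $\mathcal P$ be a set of consistent clauses. Let $Cov$ be the set of positive examples that it covers, $Uncov=E^+\setminus Cov$, and $M=Fit(\mathcal P_{rec}\cup Uncov)$. For $0\le\epsilon\le1$, the program $\mathcal P$ is* $\epsilon$-acceptable *if*

$$(1)\quad |M\cap Cov|\ge\epsilon\,|Cov|,\qquad\qquad(2)\quad \neg E^-\subseteq M .$$

**Definition 4.** *An* $\epsilon$-construction of width $w$ *is a sequence $\emptyset=\mathcal P_0,\dots,\mathcal P_m$ of $\epsilon$-acceptable programs such that each $\mathcal P_i\setminus\mathcal P_{i-1}$ has at most $w$ clauses and $\mathcal P_m$ is certified. Its* cost *is the size of $\mathcal P_0\cup\dots\cup\mathcal P_m$. The* price *of a problem at rate $\epsilon$ is the least cost of an $\epsilon$-construction of width 1.*

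A successful run of ICN is a construction of width 1, and its cost is the size of its output. Constructions are more liberal than ICN: they may use constants, add clauses that cover nothing new, and delete clauses. Our lower bounds therefore apply to ICN with any heuristic and any amount of backtracking.

Deleted clauses have to be counted. Otherwise one could list all the positive examples, add any certified program, and erase the list at no cost.

### 3.2 An upper bound

**Theorem 1.** *If a problem has a certified program $\mathcal P$ with $k$ clauses, then for $1\le w\le k$ it has a 1-construction of width $w$ and cost at most $(1-w/k)n+|\mathcal P|$.*

The proof is given in annex A. The construction keeps $w$ clauses of $\mathcal P$ and replaces the others by facts. We show next that this naive method is essentially optimal.

## 4 Lower bounds for general programs

### 4.1 Partial knowledge bases

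Let $k\ge2$ and let $n$ be a multiple of $k$. The *fork problem* has $n$ forks. Fork $i$ consists of the constants $a_i,v_i,u_i,b_{i,1},\dots,b_{i,k}$. It has a *type* $\tau(i)\in\{1,\dots,k\}$, and each type is given to $n/k$ forks.

The basic predicates $s_1,\dots,s_k$ are ternary:

- $s_j(a_i,v_i,b_{i,j})$ is true for all $i$ and $j$;
- $s_l(b_{i,j},u_i,a_h)$ is undefined for all $i,h,l$ and all $j\ne\tau(i)$;
- all their other atoms are false.

The atoms $p(a_i)$ are the positive examples, and all other atoms of $p$ are negative examples. Consider the following variant of the win-move program of [10]:

$$\mathcal F_k=\{\,p(X)\leftarrow s_j(X,V,Y),\neg p(Y)\ \mid\ 1\le j\le k\,\}.$$

Its clauses are consistent. Its dependencies are $p(a_i)\leftarrow\neg p(b_{i,j})$ for all $i,j$, and $p(b_{i,j})\leftarrow\neg p(a_h)$ for all $i,h$ and $j\neq\tau(i)$. The atoms $p(u_i)$, $p(v_i)$ and $p(b_{i,\tau(i)})$ have no rule, so they are proved false. Then every $p(a_i)$ is proved true, and then the remaining negative examples are proved false. Hence $\mathcal F_k$ is certified.

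**Example 2.** Let $k=2$, and start with the clause for $s_1$. It covers every positive example. For a fork $i$ of type 2, it creates the loop

$$p(a_i)\leftarrow\neg p(b_{i,1}),\qquad p(b_{i,1})\leftarrow\neg p(a_i),$$

so condition (2) fails. We would like to restrict the clause to the forks of type 1, by asking that $s_1(Y,V',X)$ be false for *every* $V'$. But the body of a clause quantifies its new variables existentially.

**Theorem 2.** *The fork problem has a total specification, $(k+3)n$ constants, and a certified program with $k$ clauses and size $5k$. For every $\epsilon\in[0,1]$ and $1\le w<k$, each of its $\epsilon$-constructions of width $w$ costs more than $(1-w/k)n-k$.*

The proof is given in annex B. Theorems 1 and 2 determine the least cost for this problem up to an additive term $6k$, at every rate and for every width $w<k$. In particular, testing a bounded number of clauses together does not remove the loss.

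**Remark.** The proof also shows that a clause without constants, of size at most $(1-1/k)n-k$, cannot both cover an example and be acceptable as a first clause. With a fixed bound on the length of clauses and $n$ large, ICN cannot even start on this problem.

### 4.2 Total knowledge bases

The forks hide their dependencies in undefined atoms. An exponential gap remains when nothing is undefined.

Let $d\ge1$, $q\ge2$ and $k=8dq$. Choose $q^d$ subsets of $\{1,\dots,k\}$, each of size $2d$, such that any two share fewer than $d$ elements. Such a family is a design in the sense of [8]; its existence is checked in annex C.

To each chosen set $I$ we associate an *arena* with its own constants $a_{x,y}$ and $b_{x,y}$, for $x,y\subseteq I$. Writing $\triangle$ for symmetric difference, the true atoms of the arena are

$$r(a_{\emptyset,y}),\qquad s_j(a_{x,y},\,b_{x\triangle\{j\},y}),\qquad s_j(b_{x,y},\,a_{x,y\triangle\{j\}})\qquad(j\in I).$$

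All other atoms of $r,s_1,\dots,s_k$ are false. The atoms $p(a_{x,y})$ are positive examples and the atoms $p(b_{x,y})$ are negative examples. An arena can be read as a game in which one player modifies $x$, the other modifies $y$, and the first wins by emptying $x$.

The clauses

$$p(X)\leftarrow r(X),\qquad p(X)\leftarrow s_j(X,Y),\neg p(Y)\quad(1\le j\le k)$$

are consistent. By induction on $|x|$, their dependencies prove $p(a_{x,y})$ for all $y$, and then $\neg p(b_{x,y})$ for all $y$. They therefore form a certified program.

**Theorem 3.** *The arena problem has a total knowledge base and a total specification, with $n=(16q)^d$ positive examples and $n$ negative examples. It has a certified program of size $32dq+2$, and its price is at least $q^d$ at every rate $\epsilon\in[0,1]$.*

The proof is given in annex C. We have $q^d=n^{1-4/\log_2(16q)}$. Given $\gamma>0$, fix $q$ large enough and let $d$ grow. The certified program then has size $O(\log n)$, while the price is at least $n^{1-\gamma}$.

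### 4.3 A test without this loss

Both lower bounds come from condition (2). As soon as an example is covered, it is no longer assumed true, although the clause that will prove it may come later. Keeping the assumption gives an exact test.

**Proposition 1.** *A set $\mathcal P$ of consistent clauses is contained in a certified program if and only if $\neg E^-\subseteq Fit(\mathcal P_{rec}\cup E^+)$.*

This is proved in annex A. The modified test accepts the clauses of a certified program in any order. Unlike definition 3, it does not estimate whether a clause is useful.

## 5 Application: the program $\mathcal R$

We now return to the definite program of example 1. Here the loss comes from condition (1), and it depends on the rate.

Let $G$ be a group of order $n$, generated by $\alpha$ and $\beta$, and let $\mu\ge1$. A *Cayley problem* with parameter $\mu$ has two constants $g$ and $g'$ for each $g\in G$. Its true atoms are:

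- $r(1)$, where $1$ is the identity of $G$;
- $s(g,g\alpha)$ and $t(g,g\beta)$ for all $g$;
- $s(g',(g\alpha)')$ and $t(g',(g\beta)')$ for all $g$, except for at most $\mu$ omitted atoms of each predicate.

All other atoms of $r,s,t$ are false. The atoms $p(g)$ are positive examples and the atoms $p(g')$ are negative examples.

**Proposition 2.** *If every element of $G$ has order at most $\omega$, then the price of a Cayley problem at rate $\epsilon$ is at least $\min\big(n/\mu,\ \epsilon n/(\omega+1)\big)$. The same bound holds when $Fit$ is replaced by the well-founded semantics in definitions 2 and 3.*

The proof, given in annex D, is a symmetry argument of the kind introduced for anonymous networks by Angluin [1]. A short consistent clause either covers at most one example, or covers nearly all of them and makes them depend on each other along short cycles.

### 5.1 Fitting semantics

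**Theorem 4.** *On every problem for which $\mathcal R$ is certified, the price is $O(n^{2/3})$ at every rate. For every square $n\ge4$, there is a problem with $2n$ constants, a total knowledge base and a total specification, for which $\mathcal R$ is certified and the price at each rate $\epsilon$ is at least $\epsilon(\sqrt n-1)$.*

The upper bound relies on a feature of Fitting semantics. If $\mathcal R$ is certified, no negative example lies on a cycle of $s$. A learner can therefore break all the short cycles with a few non-recursive clauses.

### 5.2 Well-founded semantics

Martin and Vrain point out that their framework also applies to the well-founded semantics. By the *well-founded variant* we mean definitions 2–4 with this semantics in place of $Fit$. Negative examples may now lie on cycles, and the price becomes almost linear.

Let $\log^*n$ be the number of times $\log_2$ must be applied to $n$ to reach a value at most 1.

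**Theorem 5.** *In the well-founded variant, on every problem for which $\mathcal R$ is certified, the price at rate $\epsilon$ is at most $\lceil\epsilon n\rceil+10$. For every power of two $n\ge2$, there is a problem with $2n$ constants, a total knowledge base and a total specification, for which $\mathcal R$ is certified and the price at each rate $\epsilon$ is at least $\epsilon n/(2^{\log^*n}+1)$.*

Theorems 4 and 5 are proved in annex E. The groups used for theorem 5 come from a classical lower-bound construction for the restricted Burnside problem, usually attributed to M. F. Newman; see [11] for a survey of such bounds. By Zel'manov's theorem [12], only finitely many finite 2-groups with two generators have a given exponent. No other choice of 2-groups in proposition 2 can therefore make the denominator constant.

## 6 Conclusion

Recursive dependencies give a sound check for a finished program, but their use as a test on partial programs can exclude every small solution. For partial knowledge bases, the worst-case price for a certified program with $k$ clauses and size $O(k)$ is $(1-1/k)n\pm O(k)$, whatever the rate. For total knowledge bases, the price can still be exponential in the size of the smallest certified program. The program that motivated the rate has an unbounded price at every fixed positive rate.

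Two questions remain open. We have not determined the exponent for $\mathcal R$ under Fitting semantics, which lies between $1/2$ and $2/3$. We also do not know whether a *fixed* program can have an almost linear price under Fitting semantics with a total knowledge base.

## A Preliminaries; proofs of theorem 1 and proposition 1

**Notation.** The *core* of a clause is the smallest set of terms with two properties:

- it contains the argument of the head;
- if it contains one argument of a positive basic literal of the body (equalities included), then it contains all the arguments of that literal.

A body literal is *inner* if all its arguments are in the core, *outer* if none is, and *mixed* otherwise. Since $p$ is unary, every mixed literal is a negative basic literal.

**Lemma 1.** *Let $Q$ be a ground program and $W$ a set of literals such that:*

*(a) for each atom $e\in W$, every rule with head $e$ has a body literal in $W$;*

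*(b) for each $\neg e\in W$, some rule with head $e$ satisfies $-l\in W$ for all its body literals $l$.*

*Then $W\cap Fit(Q)=\emptyset$. If $W$ contains only atoms, it is also disjoint from the well-founded semantics of $Q$.*

*Proof.* Suppose $W\cap M_i=\emptyset$. By (a), no atom of $W$ belongs to $M_{i+1}$. By (b), no negative literal of $W$ belongs to $M_{i+1}$. The result follows by induction. The argument for atoms applies equally to the stages of the well-founded semantics. ∎

Let $\mathcal P$ be certified. For each $e\in E^+$, choose a rule $\rho_e$ of $\mathcal P_{rec}$ with head $e$ whose body literals enter $Fit(\mathcal P_{rec})$ at earlier stages than $e$.

**Lemma 2.** *Let $Q$ be a ground program that contains, for each $e\in E^+$, either $\rho_e$ or the fact $e$. Suppose that every rule of $Q$ with head in $E^-$ belongs to $\mathcal P_{rec}$. Then $E\subseteq Fit(Q)$.*

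*Proof.* Let $M_i$ be the stages for $\mathcal P_{rec}$. We show $E\cap M_i\subseteq Fit(Q)$ by induction on $i$. The case $i=0$ is trivial.

– Let $e\in E^+\cap M_{i+1}$. Either $e$ is a fact of $Q$, or $\rho_e\in Q$ and its body lies in $E\cap M_i$. In both cases $e\in Fit(Q)$.

– Let $\neg e\in E\cap M_{i+1}$. Every rule of $Q$ with head $e$ belongs to $\mathcal P_{rec}$, so it has a body literal $l$ with $-l\in M_i$. By definition 2, $-l\in E$. Thus $-l\in Fit(Q)$, and so $\neg e\in Fit(Q)$. ∎

*Proof of theorem 1.* Assign each $e\in E^+$ to a clause of $\mathcal P$ that produces $\rho_e$. The $w$ clauses that receive the most examples receive at least $wn/k$ of them.

Add the other examples as facts, one at a time. A set of facts taken from $E^+$ is 1-acceptable. Then add the $w$ clauses in one step. By lemma 2 the resulting program is certified, and hence 1-acceptable. The cost is at most $(1-w/k)n+|\mathcal P|$. ∎

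*Proof of proposition 1.* If the condition holds, then $\mathcal P\cup E^+$ is certified, since its dependencies are $\mathcal P_{rec}\cup E^+$. Conversely, apply lemma 2 to a certified program containing $\mathcal P$, with $Q=\mathcal P_{rec}\cup E^+$. ∎

## B Proof of theorem 2

The certified program was given in section 4.1. Suppose that a construction of width $w$ has cost $S\le(1-w/k)n-k$.

Call a fork *named* if one of its constants occurs in a clause of the construction. Call a clause *general* if it covers $p(a_i)$ for some unnamed fork $i$. Since $S<n$, some fork is unnamed, so the last program contains a general clause. Let $\mathcal P$ be the first program of the construction that contains one. It contains at most $w$ general clauses. We show that $\mathcal P$ violates condition (2).

In steps 1 to 3, $C$ is any general clause of $\mathcal P$, and $C\theta$ is an instance that covers $p(a_i)$ for an unnamed fork $i$. A fork is *fresh* for $C\theta$ if it is unnamed and none of its constants occurs in $C\theta$.

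Each fork that is not fresh accounts for an occurrence of a constant in the construction, or of a variable in $C$. Hence at most $S$ forks are not fresh. By the bound on $S$:

$(*)$ for every set $J$ of at most $w$ types, at least $k$ fresh forks have their type outside $J$.

**1. The core.** The only true atoms of $s_j$ are the atoms $s_j(a_h,v_h,b_{h,j})$. So $\theta$ maps the core into $\{a_i,v_i,b_{i,1},\dots,b_{i,k}\}$. As fork $i$ is unnamed, the core consists of variables. Give each of them the *role* $a$, $v$ or $b_j$, according to its value under $\theta$.

In any instance of $C$ that covers an example $p(a_h)$, each core variable takes the constant of fork $h$ that has its role. This holds for the head variable. It propagates through equalities, and through positive $s_j$-literals because a true atom of $s_j$ is determined by any one of its arguments.

**2. $C$ covers $p(a_h)$ for every fresh fork $h$.** Let $\theta_h$ give each core variable the constant of fork $h$ that has its role, and agree with $\theta$ elsewhere.

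Outer literals are unchanged. Inner literals remain true, because they do not involve $u_h$, and the forks are isomorphic once their constants $u$ are removed.

Let $\neg A$ be a mixed literal, so that $A\theta$ is false. The atom $A\theta_h$ has arguments both inside and outside fork $h$, so it is not true. Suppose it is undefined, say $A\theta_h=s_l(b_{g,j},u_g,a_f)$. The constant $u_g$ is not the value of a core variable, so it occurs in $C\theta$, and $g\ne h$. Thus the first two arguments of $A$ are outside the core, and the third is in the core with role $a$. Then $A\theta=s_l(b_{g,j},u_g,a_i)$ is undefined, a contradiction.

Hence $A\theta_h$ is false, and $C\theta_h$ covers $p(a_h)$.

**3. $C$ creates dependencies for negative examples.** Let $F=\{h_1,\dots,h_k\}$ be any set of $k$ fresh forks. Let $h\in F$ and $j\ne\tau(h)$. Define $\theta'$ on the core, according to roles, by

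$$a\mapsto b_{h,j},\qquad v\mapsto u_h,\qquad b_l\mapsto a_{h_l}\quad(1\le l\le k),$$

and let $\theta'$ agree with $\theta$ elsewhere. These $k+2$ constants are distinct and do not occur in $C\theta$. No basic literal of $C\theta'$ is false:

– Outer literals, equalities and inequalities remain true.

– An inner positive $s_l$-literal becomes $s_l(b_{h,j},u_h,a_{h_l})$, which is undefined.

– An inner or mixed negative $s_l$-literal could be false only if its atom were true. That atom has an argument in a fork $g\in F$, so it would contain $v_g$. But $v_g$ does not occur in $C\theta'$.

Outer $p$-literals remain true. The inner $p$-literals were true under $\theta$, so they are of three kinds:

| Literal | Role of $Z$ | Instance under $\theta'$ | Value |
|---|---|---|---|
| $p(Z)$ | $a$ | $p(b_{h,j})$ | false |
| $\neg p(Z)$ | $v$ | $\neg p(u_h)$ | true |
| $\neg p(Z)$ | $b_l$ | $\neg p(a_{h_l})$ | false |

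We draw two consequences.

(i) $\mathcal P_{rec}$ has a rule with head $p(b_{h,j})$ whose body is included in $\{p(b_{h,j})\}\cup\{\neg p(a_g)\mid g\in F\}$.

(ii) A set $F$ exists by $(*)$, and $C$ is consistent. So $C$ has a literal of the first or third kind. By step 1, there is an index $j(C)$ such that every instance of $C$ that covers an example $p(a_g)$ has $p(a_g)$ or $\neg p(b_{g,j(C)})$ in its body.

**4. Condition (2) fails.** Let $J$ be the set of the indices $j(C)$, one for each general clause $C$ of $\mathcal P$. Then $1\le|J|\le w$. Fix one general clause and its instance $C\theta$. By $(*)$, choose a set $F$ of $k$ forks, fresh for $C\theta$, whose types are outside $J$. Put

$$W=\{p(a_h)\mid h\in F\}\ \cup\ \{\neg p(b_{h,j})\mid h\in F,\ j\in J\}.$$

We apply lemma 1 to $\mathcal P_{rec}\cup Uncov$. For $h\in F$, step 2 gives $p(a_h)\notin Uncov$. Since fork $h$ is unnamed, every rule with head $p(a_h)$ comes from a general clause, and by (ii) it has a body literal in $W$. This is condition (a). Condition (b) follows from (i), because $j\ne\tau(h)$ for $j\in J$ and $h\in F$.

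So the negative examples $p(b_{h,j})$ with $h\in F$ and $j\in J$ are not proved false. This contradicts the acceptability of $\mathcal P$. ∎

## C Proof of theorem 3

**1. The family of sets.** Fix a subset $I$ of $\{1,\dots,k\}$ of size $2d$. A uniformly chosen subset of size $2d$ shares at least $d$ elements with $I$ with probability at most

$$\binom{2d}{d}\left(\frac{2d}{k}\right)^d\le q^{-d}.$$

By the union bound, as long as fewer than $q^d$ sets have been chosen, another can be added. Each arena has $16^d$ examples of each sign, so $n=(16q)^d$. The program of section 4.2 has size $2+4k=32dq+2$.

**2. Symmetries of an arena.** The following permutations of the arena $I$ preserve every relation $s_j$:

– the translations $(x,y)\mapsto(x\triangle x_0,\ y\triangle y_0)$ with $x_0,y_0\subseteq I$, applied to the indices of both the $a$'s and the $b$'s;

– the exchange $a_{x,y}\mapsto b_{y,x}$, $b_{x,y}\mapsto a_{y,x}$.

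They generate a group that acts transitively on the arena. Each element of this group either preserves the sign of every example or reverses the sign of every example. We write $x(c)$ for the first index of a constant $c$.

**3. An arena that the construction does not distinguish.** Suppose that a construction of width 1 has cost less than $q^d$. For each of its clauses $C$ that covers some example, fix one covering instance $C\theta_C$. Together these instances contain fewer than $q^d$ constants. Hence some arena $I$ contains none of these constants.

Let $C$ be a clause of the construction with an instance $C\eta$ that covers an example of the arena $I$. Every true basic atom lies within one arena, so $\eta$ maps the core into the arena $I$. The constants of $C$ occur in $C\theta_C$, so the core consists of variables.

Let $J(C)$ be the set of indices $j$ for which $C$ has an inner positive $s_j$-literal. The instance $C\eta$ shows that $J(C)\subseteq I$. The instance $C\theta_C$ shows that $J(C)$ is also contained in another set of the family. Therefore $|J(C)|<d$.

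A true atom of $s_j$ changes $x(\cdot)$ at most in the element $j$. This gives:

$(**)$ in any instance of $C$ whose inner positive basic literals are true, the set $x(c)\setminus J(C)$ is the same for all values $c$ of core variables.

In particular, if $C$ has an inner positive $r$-literal, then every example $p(c)$ that it covers satisfies $x(c)\subseteq J(C)$, and so $|x(c)|<d$.

Call a clause *general* if it covers an example of the arena $I$ and has no inner positive $r$-literal. The last program covers the example $p(a_{I,\emptyset})$ of this arena, so it contains a general clause. Let $\mathcal P$ be the first program that contains one. It contains exactly one, say $C$, and we keep the notation $C\eta$. Put

$$D=\{c\text{ in the arena }I\ \mid\ x(c)\supseteq I\setminus J(C)\}.$$

Every $c\in D$ has $|x(c)|>d$. So $r(c)$ is false, and no clause of $\mathcal P$ other than $C$ covers $p(c)$.

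**4. Instances of $C$ on $D$.** Let $c\in D$, and let $\varphi$ be a symmetry from step 2 that sends the head argument of $C\eta$ to $c$. Define $\eta_c$ as $\eta$ followed by $\varphi$ on the core, and as $\theta_C$ elsewhere.

– Inner literals built with $s_j$ or with equality remain true, because $\varphi$ preserves these relations. By $(**)$, $\eta_c$ maps the core into $D$. So the inner literals $\neg r(Z)$ are also true.

– Outer literals are true, as they are in $C\theta_C$.

– A mixed literal is negative and has its arguments in different arenas, so it is true.

If $p(c)$ is a positive example, then $\varphi$ preserves signs, and $C\eta_c$ covers $p(c)$.

If $p(c)$ is a negative example, then $\varphi$ reverses signs. The false body literals of $C\eta_c$ are then exactly its inner $p$-literals, and they form the body of a rule of $\mathcal P_{rec}$ with head $p(c)$. This case does occur in $D$. Since $C$ is consistent, it has at least one inner $p$-literal.

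**5. Condition (2) fails.** Let $W$ be the set of literals of $E$ whose argument is in $D$. We apply lemma 1 to $\mathcal P_{rec}\cup Uncov$.

By step 4, no atom of $W$ is in $Uncov$. Every rule for such an atom comes from a covering instance of $C$. By $(**)$, that instance maps the core into $D$, so its inner $p$-literals belong to $W$. This gives (a). The rules found in step 4 give (b).

Hence no negative example with argument in $D$ is proved false, a contradiction. ∎

## D Proof of proposition 2

Consider an $\epsilon$-construction of width 1 and cost $S<n/\mu$, under either semantics. We prove that $S\ge\epsilon n/(\omega+1)$.

**1. The first general clause.** Let $C$ be a clause that covers some example. Each core term $Z$ is linked to the head argument by a chain of positive basic literals. Following this chain gives an element $g_Z\in G$ such that $Z$ has the value $g\,g_Z$ in every instance of $C$ that covers an example $p(g)$.

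Consequently, if the core contains a constant, or if $C$ has an inner positive $r$-literal, then $C$ covers only one example. Call $C$ *general* if it covers some example and neither of these cases holds.

The last program has at most $S<n$ clauses and covers $n$ examples, so it contains a general clause. Let $\mathcal P$ be the first program that contains one. Let $C$ be its unique general clause, and let $C\theta$ be a covering instance.

For $g\in G$, let $\theta_g$ send each core variable $Z$ to $g\,g_Z$, and let $\theta'_g$ send it to $(g\,g_Z)'$. Both substitutions agree with $\theta$ outside the core.

**2. $C$ covers almost every example.** Under $\theta_g$, the outer literals remain true. So do the inner literals built with $s$, $t$, $p$ or equality, by invariance under left multiplication.

An inner literal $\neg r(Z)$ fails for one value of $g$. A mixed literal fails for at most one value of $g$, because $s$, $t$ and equality are partial injections. Thus $C$ covers all but at most $|C|$ positive examples.

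**3. $C$ is recursive on its core.** Under $\theta'_g$, an inner positive literal built with $s$ or $t$ fails for at most $\mu$ values of $g$. A mixed literal fails for at most one value. All other basic literals, and all outer literals, are true.

Since $\mu|C|<n$, there is a $g$ for which all basic literals and all outer literals of $C\theta'_g$ are true. Its head $p(g')$ is a negative example. By consistency, $C$ has an inner $p$-literal. This literal is true in $C\theta$, so it is a positive literal $p(Z)$. Therefore every rule that $C$ produces for a positive example $p(g)$ contains $p(g\,g_Z)$ in its body.

**4. Few examples are proved.** Let $H$ be the subgroup generated by $g_Z$, so that $|H|\le\omega$. Call a coset $gH$ *exceptional* if one of its positive examples is not covered by $C$, or is covered by another clause of $\mathcal P$. Each other clause covers at most one example. With step 2, this shows that there are at most $S$ exceptional cosets.

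The positive examples of the remaining cosets form a set $W$ that satisfies lemma 1 for $\mathcal P_{rec}\cup Uncov$. Hence $|M\cap Cov|\le\omega S$, while $|Cov|\ge n-S$. Condition (1) gives

$$\omega S\ \ge\ \epsilon(n-S)\ \ge\ \epsilon n-S,$$

which is the required bound. ∎

## E Proofs of theorems 4 and 5

On a Cayley problem, the clauses of $\mathcal R$ are consistent. Their dependencies prove every positive example, because in a finite group $g^{-1}$ is a product of copies of $\alpha$ and $\beta$. To see that $\mathcal R$ is certified there, it remains only to check the negative examples.

On any problem where the clauses of $\mathcal R$ are consistent, each rule of $\mathcal R_{rec}$ with head in $E^-$ has a single atom of $E^-$ as its body. We use this in both upper bounds.

### Proof of theorem 4

**Lower bound.** Let $n=m^2$ and $G=(\mathbb Z/m\mathbb Z)^2$, with its two standard generators. In the primed copy, omit the atoms along which a coordinate passes from $m-1$ to $0$. There are $m$ such atoms for each predicate.

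The primed copy is now acyclic. So the negative examples are proved false, and $\mathcal R$ is certified. Proposition 2, with $\mu=\omega=m$, gives a price of at least

$$\min\left(m,\ \frac{\epsilon m^2}{m+1}\right)\ \ge\ \epsilon(m-1).$$

**Upper bound.** Let $\mathcal R$ be certified, and let $L=\lceil n^{1/3}\rceil$. For $1\le\ell\le L$, define

$$Z_\ell:\quad p(X_1)\leftarrow s(X_1,X_2),\ s(X_2,X_3),\ \dots,\ s(X_\ell,X_1).$$

These clauses are consistent. Suppose instead that an instance $X_i\mapsto c_i$ has $p(c_1)\in E^-$ and no false body literal. The consistency of $C_1$ shows, step by step, that every $p(c_i)$ is in $E^-$, and that $\mathcal R_{rec}$ contains $p(c_i)\leftarrow p(c_{i+1})$, with indices modulo $\ell$. Lemma 1, applied to $W=\{\neg p(c_i)\mid 1\le i\le\ell\}$, contradicts the certification of $\mathcal R$.

Let $\Gamma$ be the directed graph on $E^+$ with an edge from $p(c)$ to $p(c^*)$ whenever $s(c,c^*)$ is true. Call a strongly connected component *terminal* if no edge leaves it. Add the following clauses, one at a time:

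1. $Z_1,\dots,Z_L$;
2. one fact from each terminal component with more than $L$ vertices;
3. $C_0$, then $C_1$, then $C_2$.

The cost is at most $L^2+2L+n/L+10=O(n^{2/3})$.

At every step, the rules with head in $E^-$ belong to $\mathcal R_{rec}$, and their bodies lie in $E^-$. By induction on the stage at which a negative example is proved false in $\mathcal R_{rec}$, it is also proved false at that step. So condition (2) always holds.

Before $C_1$ is added, every rule for a positive example is a fact, so condition (1) holds at rate 1. Once $C_1$ is added, each terminal component contains a fact of $\mathcal P_{rec}\cup Uncov$:

– A component with more than $L$ vertices was given one.

– A smaller component with an edge contains a cycle of some length $\ell\le L$, and $Z_\ell$ covers the vertices of that cycle.

– A component without an edge is a single vertex that $C_1$ does not cover. It is either uncovered, or covered by a non-recursive clause.

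Every vertex has a path to one of these facts, and the edges of $\Gamma$ are rules produced by $C_1$. Hence all positive examples are proved, and condition (1) holds at rate 1. After $C_2$ is added, the program is certified by lemma 2. ∎

### Proof of theorem 5

**Upper bound.** Add $\lceil\epsilon n\rceil$ positive examples as facts, and then the three clauses of $\mathcal R$. The facts alone ensure condition (1) at every step.

At every step the dependencies form a definite program, in which each rule for a negative example has a negative example in its body. No negative example is therefore in the least model, which gives condition (2). The last program contains $\mathcal R$, so it also proves all positive examples. The cost is $\lceil\epsilon n\rceil+10$.

**Lower bound.** Let $N_0$ be the free group on two generators. Let $N_{j+1}$ be the subgroup generated by the squares of the elements of $N_j$. Each $N_j$ is normal in $N_0$, and every element of $N_0/N_j$ has order dividing $2^j$.

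Write $n_j$ for the index of $N_j$. Schreier's formula states that a subgroup of finite index $i$ in a free group of rank 2 is free of rank $i+1$. Hence $N_j/N_{j+1}\cong(\mathbb Z/2\mathbb Z)^{n_j+1}$, and

$$n_0=1,\qquad n_{j+1}=n_j\,2^{n_j+1}\ \ge\ 2^{n_j}.$$

Given a power of two $n\ge2$, choose $j$ with $n_j<n\le n_{j+1}$. The recurrence gives $\log^*n\ge j+1$.

A finite 2-group has a normal subgroup of every order that divides its own. So $N_0/N_{j+1}$ has a quotient $G$ of order $n$. This group has two generators, and its elements have order at most $2^{j+1}\le2^{\log^*n}$.

Take the Cayley problem of $G$ with no omitted atom. No negative example is in the least model of $\mathcal R_{rec}$, so $\mathcal R$ is certified in the well-founded variant. Proposition 2, with $\mu=1$ and $\omega=2^{\log^*n}$, gives the stated bound. ∎
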